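# From Survey Equivalence to Ground Truth: Sharp Guarantees Under Arbitrary Item-Dependent Noise

Claude

*Autonomous unpublished manuscript*

Many classification tasks have correct answers that the evaluator never sees. Survey equivalence rates a classifier by the size of the human panel that it matches at predicting one held-out rater. We determine what this implies about error against the unseen truth. We study hard classifiers, agreement scores and plurality panels, assuming that labels are i.i.d. given the item. The relation among truth, rater noise and classifier errors is unrestricted.

With two labels and odd panel sizes, a classifier that matches $m$ raters has at most twice the true error of $k$ raters whenever $k+1\le\rho^*(m+1)$. The constant $\rho^*$ provably exceeds $0.81$ and is numerically about $0.83$. The factor two is optimal, and $\rho^*$ is asymptotically optimal. Still with two labels, a single reference rater is the best way to split the available raters for this guarantee. Among all procedures that use $K$ labels per item and accept a perfect consensus predictor, the largest certifiable panel is exactly $2K-2$. With $L$ labels and $m\ge3k$, a bounded factor holds precisely when $m$ is at least of order $k^2/M$, where $M$ is the expected maximum load of $k$ balls in $L$ bins.

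*Key words:* survey equivalence, ground truth, instance-dependent noise, majority vote, classifier evaluation

## 1. Introduction

Classifiers are often tested against human labels on questions whose answers do not depend on anyone's opinion:

- Does this scan show a fracture?
- Is this transaction fraudulent?
- Is this proof correct?

The evaluator wants to know how often the classifier is wrong, but observes only how often it disagrees with people.

Resnick et al. (2021) proposed scoring both the classifier and human panels of various sizes against one held-out rater. The panel size at which the scores meet is the classifier's *survey equivalence*. They proved that, under a determinant-based score, this number is asymptotically the same as if the truth had been the reference. That theorem needs uniform noise, meaning that all items with the same true label are equally hard. The revised version of their paper gives counterexamples for general noise. It concludes that no evaluation practice has a theoretical justification when only an unobserved objective truth matters.

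A running example shows the difficulty. Suppose that 85% of items are easy, with raters correct 80% of the time. The rest are hard, with raters correct 55% of the time. A classifier is right on every easy item and wrong on every hard one. It agrees with a random rater with probability $0.7475$, slightly above the $0.7468$ of a nine-rater majority. Yet its true error is 15%, more than twice that majority's 7.3%.

One might expect worse examples without limit, since the reference rater can be far less accurate than the panel. We show that a slightly smaller panel always provides a bound. Every binary classifier that matches nine raters has at most twice the true error of seven raters. In the example, seven raters err on 8.7% of items. The guarantee holds even if most raters are wrong on some items, and even if the classifier's mistakes are placed adversarially.

The results below assume i.i.d. labels given the item, agreement scores and plurality panels.

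- **A factor-two theorem.** With two labels, matching $m$ raters certifies at most twice the error of about $\rho^*m$ raters. Both constants are sharp (Theorems 1 and 2).
- **Removing the factor.** Suppose also that the majority label is correct and that the margin of agreement has a positive density at zero. Then the classifier is at least as accurate as $(1/\pi-o(1))m$ raters, and $1/\pi$ is sharp (Theorem 3).
- **One reference rater is best.** With two labels, no other split into benchmark and reference majorities certifies a larger panel at factor two (Theorem 4).
- **The limit of all procedures.** From $K$ binary labels per item, a procedure that accepts every perfect consensus predictor can certify $2K-2$ raters at factor two. It cannot certify more at any factor (Theorem 5).
- **Many labels.** We find, up to constants, the survey equivalence needed for a bounded factor with any number of labels. It grows from order $k$ to order $k^2$ as the label set grows (Theorem 6).

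### 1.1. Related Work

The usual route from noisy labels to true accuracy is a noise model. Dawid and Skene (1979) assume that raters are independent given the true label. Lam and Stork (2003) correct scores under independence of classifier errors and label errors. Xu et al. (2021) certify that a classifier beats an average annotator. They assume positive correlation among annotators, and that the classifier favors the truth on items where the reference is wrong. Our factor-two guarantee needs none of these conditions, and its benchmark is a whole panel.

Wulczyn et al. (2017) compare a classifier with one panel, using a second panel as the reference. Calderon et al. (2025) test whether a model can replace an annotator by leaving out one annotator at a time. Both comparisons concern agreement with people. Dorner and Hardt (2024) show that, in their noise model, one label per item is the best use of a large budget for comparing two classifiers. Their concern is sampling error, while ours is the bias that remains with unlimited items.

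A factor of two also appears in the inequality of Cover and Hart (1967), which compares one sample with the Bayes predictor. Gneiting (2012) extends it to negative definite losses, and Proposition 1 uses the same argument. In those results the predictor's sample and the reference have the same distribution. In Theorem 1 the reference can be arbitrarily noisier than the benchmark.

We borrow two other ideas. Splitting items at a margin threshold, as in Theorem 3, is standard under the noise condition of Tsybakov (2004). The impossibility in Theorem 5 uses moment matching, a standard device for binomial mixtures (Tian et al. 2017).

## 2. Model

There are $L\ge2$ labels. A random item has a *state* $S$, which is a distribution over labels, a true label $G$, and a classifier output $H$. An *instance* is any joint distribution of $(S,G,H)$.

Given $(S,G,H)$, the raters' labels $Y_1,Y_2,\dots$ are i.i.d. draws from $S$. This describes raters sampled independently from a large pool and a classifier that does not see their labels. We call an instance *competent* if $G$ is almost surely the unique most likely label under $S$. Only Theorem 3 assumes competence.

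Let $V_k$ be the plurality of $Y_1,\dots,Y_k$, with ties broken uniformly. The evaluator can estimate

$$\operatorname{score}(H)=\Pr[H=Y_1],\qquad c_m=\Pr[V_m=Y_{m+1}].$$

The sequence $c_m$ is the survey power curve for the plurality combiner and the agreement scorer. We say that $H$ *matches $m$ raters* if $\operatorname{score}(H)\ge c_m$. A fractional survey equivalence of at least $m$ implies this. So does matching any better combiner of $m$ labels, such as the Bayes-optimal one.

The evaluator cannot observe

$$\operatorname{err}(H)=\Pr[H\ne G],\qquad \operatorname{err}_k=\Pr[V_k\ne G].$$

With two labels, an item's *margin* is $X=|S_1-S_2|$. In that case $V_{2j}$ and $V_{2j-1}$ have the same conditional distribution, because deleting a random vote breaks ties fairly. Restricting to odd panels therefore loses nothing.

## 3. Survey Equivalence and True Error

Let $Z$ be standard normal and $\Psi(z)=\Pr[Z>z]$. Define $\rho^*$ as the largest $\rho>0$ such that

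$$\sqrt{2/\pi}\;z\,\Psi(z/\sqrt\rho)\le\Psi(z)\qquad\text{for all }z\ge0.\tag{1}$$

We prove that $0.81<\rho^*<1$. Numerical evaluation gives $\rho^*\approx0.83$.

### 3.1. The Factor-Two Guarantee

**Theorem 1 (Agreement with one rater certifies true error).** *Suppose there are two labels, $k$ and $m$ are odd, and $k+1\le\rho^*(m+1)$. There is a constant $0<\lambda_k\le1.6\sqrt{k+1}$ such that every instance satisfies*

$$\operatorname{err}(H)\le2\operatorname{err}_k+\lambda_k\bigl(c_m-\operatorname{score}(H)\bigr).\tag{2}$$

*In particular, if $H$ matches $m$ raters, then $\operatorname{err}(H)\le2\operatorname{err}_k$.*

A classifier can afford mistakes on some items only by outscoring the $m$-rater panel on others. It can do that only where the panel sometimes misses the majority label. On those items a smaller panel misses it more often, which raises $\operatorname{err}_k$ by enough to cover the mistakes.

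**Theorem 2 (Both constants are sharp).** *Suppose there are two labels and $k,m$ are odd. Consider competent instances in which $H$ matches $m$ raters.*

*(a) For all $k,m$ and all $C<2$, some such instance has $\operatorname{err}(H)>C\operatorname{err}_k$.*

*(b) If $k,m\to\infty$ with $k/m\to\rho>\rho^*$, then eventually some such instance has $\operatorname{err}(H)>2\operatorname{err}_k$.*

Inequality (2) applies directly to finite data. Fix the classifier and collect $m+1$ labels on each of $n$ independent items. Let $\hat d$ be the panel's mean agreement with the held-out rater minus the classifier's. By Hoeffding's inequality, with probability at least $1-\delta$,

$$\operatorname{err}(H)\le2\operatorname{err}_k+\lambda_k\Bigl(\hat d+\sqrt{2\ln(1/\delta)/n}\Bigr).$$

The theorem also covers rating scales.

**Corollary 1 (Ordered labels).** *Let the labels be a finite set of real numbers, let $\mathrm{Med}_k$ be the median of $Y_1,\dots,Y_k$, and let $k,m$ be as in Theorem 1. If $\mathbb E|H-Y_1|\le\mathbb E|\mathrm{Med}_m-Y_{m+1}|$, then $\mathbb E|H-G|\le2\,\mathbb E|\mathrm{Med}_k-G|$.*

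### 3.2. Ground-Truth Survey Equivalence

Under a regularity condition, the factor two can be exchanged for a smaller panel. Write $\|Z_+\|_\alpha=(\mathbb E[\max(Z,0)^\alpha])^{1/\alpha}$ and

$$\gamma_\alpha=\|Z_+\|_\alpha^2\big/\|Z_+\|_{\alpha+1}^2 .$$

**Theorem 3 (Sharp exchange rate).** *Fix a competent two-label distribution of $(S,G)$ with $\Pr[X\le x]\sim\zeta x^\alpha$ as $x\to0$, where $\zeta,\alpha>0$.*

*If $0<\gamma<\gamma_\alpha$, then for all large $m$, every classifier that matches $m$ raters has $\operatorname{err}(H)\le\operatorname{err}_{\lfloor\gamma m\rfloor}$. If $\gamma>\gamma_\alpha$, then for all large $m$, some classifier that matches $m$ raters violates this bound.*

A margin density that is positive and continuous at zero gives $\alpha=1$, and $\gamma_1=1/\pi$. For such a population, the measured survey equivalence asymptotically overstates the true one by a factor of at most $\pi$.

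The proofs for this section are in Appendix A.

## 4. One Reference Rater or Several

An evaluator who cares about the truth might move raters from the benchmark into the reference. Call $(k,m,r)$ *safe* if every two-label instance has the following property: whenever $H$ agrees with the majority of $r$ fresh raters at least as often as $V_m$ does, $\operatorname{err}(H)\le2\operatorname{err}_k$.

**Theorem 4 (A single reference rater is optimal).** *For two labels and odd $k,m,r$, if $(k,m,r)$ is safe, then so is $(k,\,m+r-1,\,1)$.*

Both designs use $m+r$ labels per item. So the strongest guarantee available from any split is available from the split of Resnick et al. The theorem compares guarantees. It does not say that a given classifier passes the two tests equally easily.

## 5. The Limit of Any Procedure

A *$K$-label certificate* is any set of distributions of $(H,Y_1,\dots,Y_K)$. It accepts an instance whose observable distribution lies in the set. This allows unlimited items and computation.

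A certificate is *complete* if it accepts whenever $H$ is almost surely a most likely label under $S$. It *certifies $k$ raters at factor $C$* if every accepted instance has $\operatorname{err}(H)\le C\operatorname{err}_k$. Matching $K-1$ raters is one example of a complete certificate.

**Theorem 5 (The largest certifiable panel).** *Suppose there are two labels and $K\ge2$.*

*(a) The certificate*

$$\Pr[Y_1,\dots,Y_{K-1}\ne H,\ Y_K=H]\ \ge\ \Pr[Y_1,\dots,Y_K\ne H]\tag{3}$$

*is complete and certifies $2K-2$ raters at factor two.*

*(b) No complete certificate certifies any panel at a factor below two, or any $k\ge2K-1$ at a finite factor.*

Test (3) looks at items where $K-1$ raters unanimously contradict the classifier. It asks that the last rater still side with the classifier at least half the time. Passing this demanding test certifies a panel almost twice as large as any in the dataset. Ordinary survey equivalence reaches more than 40% of this limit as $K$ grows.

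Theorems 4 and 5 are proved in Appendix B.

## 6. Many Labels

With many labels, a panel can reliably find an answer that only a small share of raters give. Missing that answer costs little agreement with a single rater. The size of this effect is set by

$$M(k,L)=\text{the expected largest count among }k\text{ uniform draws from }L\text{ labels}.$$

Let $C(k,m,L)$ be the least $C$ such that, in all instances with $L$ labels, matching $m$ raters implies $\operatorname{err}(H)\le C\operatorname{err}_k$.

**Theorem 6 (The cost of many labels).** *Let $L\ge2$, $k\ge1$ and $m\ge3k$, and put $\Lambda=k/\sqrt{m\,M(k,L)}$. Then*

$$\max\{2,\ \sqrt\Lambda/21\}\ \le\ C(k,m,L)\ \le\ 2+21\Lambda .$$

*The lower bound holds even among competent instances.*

For $m\ge3k$, the factor therefore stays bounded exactly when $m=\Omega(k^2/M(k,L))$. It tends to two when $m$ is of larger order.

If $k\ge L\log L$, then $M=\Theta(k/L)$ (Raab and Steger 1998), and the threshold is of order $kL$. If $L\ge k^2$, then $1\le M\le1+\binom k2/L\le3/2$. On such open-ended tasks, a survey equivalence of $m$ certifies only order $\sqrt m$ raters.

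An even split of the raters avoids this loss.

**Proposition 1 (Equal panels).** *For any $L$, let $V_k'$ be the plurality of $k$ fresh raters. If $\Pr[H=V_k']\ge\Pr[V_k=V_k']$, then $\operatorname{err}(H)\le2\operatorname{err}_k$.*

Both proofs are in Appendix C.

## 7. Discussion

The results give a design rule for an evaluator with $K$ labels per item and no access to the truth. For binary or ordered labels, one held-out rater supports a factor-two guarantee relative to about $0.8K$ raters. For a large unordered label set, the same design supports a bounded factor relative to only order $\sqrt K$ raters. An even split supports $\lfloor K/2\rfloor$ in every case.

The guarantees are relative. If a panel shares a misconception, then $\operatorname{err}_k$ is large, and the labels alone cannot reveal this. The benchmark on the truth side is plurality voting, and we make no claim about panels that weight raters by identity. We also make no claim for survey equivalence computed with cross-entropy.

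For $L\ge3$, the largest panel that a complete certificate can certify at factor two lies between $\lfloor K/2\rfloor$ and $2K-2$. Its exact value is open.

## 8. Conclusion

Human labels do not identify a classifier's true error, but they can bound it in terms of the true error of a human panel. With two labels and i.i.d. raters, comparison against one held-out rater gives such a bound with the best possible factor, whatever the truth may be.

## Appendix A: Proofs for Section 3

In Appendices A and B there are two labels, and panel sizes are odd unless stated otherwise. Let $A$ be an item's more likely label, chosen arbitrarily at a tie. Let $e_k(x)$ be the probability that $V_k\ne A$ on an item of margin $x$.

Represent each rater by a uniform variable on $[-1,1]$, and let the rater dissent when it exceeds $x$. The majority dissents when the median $T_k$ exceeds $x$. Hence

$$e_k(x)=b_k\int_x^1(1-u^2)^{(k-1)/2}\,du,$$

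where $b_k$ normalizes the density of $T_k$, and $b_1=1/2$. Since $e_k(0)=1/2$,

$$2b_kx(1-x^2)^{(k-1)/2}\ \le\ 1-2e_k(x)\ \le\ 2b_kx.\tag{4}$$

For $k\ge3$ and $|z|\le\sqrt k$, we have $(1-z^2/k)^{(k-1)/2}\le e^{-z^2/3}$. Dominated convergence gives $b_k/\sqrt k\to1/\sqrt{2\pi}$. So the density of $\sqrt k\,T_k$ converges to that of $Z$ and is bounded by a constant times $e^{-z^2/3}$.

**Lemma 1.** *For $x\in[0,1]$ and integers $j\ge0$,*

$$2e_k(x)\le(1-x^2)^{(k+1)/2}\qquad\text{and}\qquad e_{k+2j}(x)\le(1-x^2)^je_k(x).$$

**Proof.** Both claims are trivial at $x=1$. Otherwise put $y=1-x^2$ and $\nu=(k+1)/2$. Substituting $1-u^2=ty$ gives

$$2e_k(x)=y^\nu\,b_k\int_0^1\frac{t^{\nu-1}}{\sqrt{1-ty}}\,dt.$$

The case $y=1$ shows that $b_kt^{\nu-1}(1-t)^{-1/2}$ is the density of a variable $B\sim\mathrm{Beta}(\nu,1/2)$. Therefore

$$2e_k(x)/y^\nu=\mathbb E\sqrt{(1-B)/(1-yB)}.$$

The integrand is at most one and is nonincreasing in $B$. The variable $B$ increases stochastically with $\nu$. So the ratio is at most one and is nonincreasing in $k$. ∎

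**Lemma 2 (Criterion for safety).**

*(a) If $(k,m,r)$ is safe, even just over competent instances, then*

$$b_k\,(1-2e_r(x))\,e_m(x)\le b_r\,e_k(x)\qquad\text{for all }x\in[0,1].\tag{5}$$

*(b) For $r=1$, condition (5) reads*

$$2b_k\,x\,e_m(x)\le e_k(x)\qquad\text{for all }x\in[0,1].\tag{6}$$

*If (6) holds, then every instance satisfies (2) with $\lambda_k=4b_k$.*

**Proof.** On an item of margin $x$, a predictor that differs from $A$ with probability $q$ agrees with a fresh $r$-rater majority with probability

$$1-e_r(x)-q\,(1-2e_r(x)).\tag{7}$$

(a) The left side of (5) vanishes at $x=0$ and $x=1$, so fix $x\in(0,1)$. Set $G=A$ and mix two kinds of item in proportion $1:t$. The first has margin $\varepsilon>0$ and $H\ne A$. The second has margin $x$ and $H=A$.

By (7), the classifier ties the $m$-rater panel when

$$t=\frac{(1-e_m(\varepsilon))(1-2e_r(\varepsilon))}{e_m(x)(1-2e_r(x))}=\frac{b_r\,\varepsilon}{e_m(x)(1-2e_r(x))}+o(\varepsilon).$$

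For this instance,

$$\begin{aligned}(1+t)\bigl(\operatorname{err}(H)-2\operatorname{err}_k\bigr)&=1-2e_k(\varepsilon)-2t\,e_k(x)\\&=2\varepsilon\left[b_k-\frac{b_re_k(x)}{e_m(x)(1-2e_r(x))}\right]+o(\varepsilon).\end{aligned}$$

Safety forces the bracket to be nonpositive, which is (5).

(b) As $x\to1$, $e_k(x)$ has exact order $(1-x)^{(k+1)/2}$, so (6) forces $m\ge k$. Condition on $(S,G,H)$. By (7) with $r=1$, it suffices to prove

$$\mathbf 1\{H\ne G\}\le2\Pr[V_k\ne G\mid S,G]+4b_kx\bigl(\mathbf 1\{H\ne A\}-e_m(x)\bigr).$$

There are four cases.

- If $H=G=A$, this is (6).
- If $G=A\ne H$, we need $1-2e_k\le4b_kx(1-e_m)$. This follows from (4) and $e_m\le1/2$.
- If $H=A\ne G$, we need $4b_kxe_m\le1-2e_k$. Lemma 1 and $m\ge k$ give $2e_m\le(1-x^2)^{(k-1)/2}$, and (4) completes the case.
- If $H=G\ne A$, the left side is zero and the right side is nonnegative. ∎

**Bounds on $\rho^*$.** The left side of (1) is continuous and nondecreasing in $\rho$. At $\rho=1$, the inequality fails for $z>\sqrt{\pi/2}$.

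For $\rho<1$, put $\theta=1/\rho-1$. The function $e^{z^2/2}\Psi(z)$ is decreasing, so

$$\sqrt{2/\pi}\,z\,\frac{\Psi(z/\sqrt\rho)}{\Psi(z)}\le\sqrt{2/\pi}\,ze^{-\theta z^2/2}\le\sqrt{\frac2{\pi e\theta}}.$$

Thus (1) holds exactly for $\rho\in(0,\rho^*]$, where $1>\rho^*\ge(1+2/(\pi e))^{-1}>0.81$.

**Proof of Theorem 1.** We verify (6) for $x\in(0,1)$, the endpoints being trivial. Define $s\ge x$ by $1-x^2=e^{-s^2}$. Substituting $1-u^2=e^{-v^2}$ gives

$$e_k(x)=b_k\int_s^\infty e^{-(k+1)v^2/2}\,q(v)\,dv,\qquad q(v)=\frac v{\sqrt{1-e^{-v^2}}}.$$

The function $q$ is increasing and at least one. Applying this formula at $x=0$ yields

$$b_k\le\sqrt{(k+1)/(2\pi)},\tag{8}$$

so $4b_k\le1.6\sqrt{k+1}$.

Let $U$ have density proportional to $e^{-(k+1)v^2/2}$ on $(s,\infty)$, and put $f(v)=e^{-(m-k)v^2/2}$. Since $f$ decreases and $q$ increases, $f(U)$ and $q(U)$ have nonpositive covariance. Hence

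$$\frac{e_m(x)}{e_k(x)}=\frac{b_m}{b_k}\,\frac{\mathbb E[f(U)q(U)]}{\mathbb E\,q(U)}\le\frac{b_m}{b_k}\,\mathbb Ef(U)=\frac{b_m}{b_k}\sqrt{\frac{k+1}{m+1}}\;\frac{\Psi(s\sqrt{m+1})}{\Psi(s\sqrt{k+1})}.$$

Put $z=s\sqrt{k+1}$ and $\rho=(k+1)/(m+1)\le\rho^*$. Using $x\le s$, then (8) for $b_m$, and then (1),

$$\frac{2b_kx\,e_m(x)}{e_k(x)}\le\sqrt{2/\pi}\;z\,\frac{\Psi(z/\sqrt\rho)}{\Psi(z)}\le1.$$

Lemma 2(b) now gives (2). ∎

**Proof of Theorem 2.** (a) Use the instance from Lemma 2(a) with $r=1$ and $x=1/2$. As $\varepsilon\to0$, we have $t\to0$, so

$$\operatorname{err}(H)/\operatorname{err}_k=1/\bigl(e_k(\varepsilon)+te_k(x)\bigr)\to2.$$

(b) Choose $z$ at which (1) fails for $\rho$, and put $x=z/\sqrt k$. Then $2b_kx\to\sqrt{2/\pi}\,z$, $e_k(x)\to\Psi(z)$ and $e_m(x)\to\Psi(z/\sqrt\rho)$. So (6) eventually fails, and Lemma 2(a) supplies the instance. ∎

**Proof of Corollary 1.** For each real $t$, replacing every label $y$ by $\mathbf 1\{y>t\}$ produces a two-label instance and turns medians into majorities. Apply (2) to this instance and integrate over $t$, using

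$$|y-y'|=\int\bigl|\mathbf 1\{y>t\}-\mathbf 1\{y'>t\}\bigr|\,dt.$$

The last term of (2) integrates to $\lambda_k(\mathbb E|H-Y_1|-\mathbb E|\mathrm{Med}_m-Y_{m+1}|)\le0$. ∎

**Proof of Theorem 3.** Put $F(t)=\Pr[X\le t]$ and $Q(t)=\mathbb E[X\mathbf 1\{X\le t\}]$. Both vanish for $t\le0$. As $t\downarrow0$,

$$Q(t)=tF(t)-\int_0^tF(u)\,du\sim\frac{\zeta\alpha}{\alpha+1}\,t^{\alpha+1}.$$

The ratios $F(t)/t^\alpha$ and $Q(t)/t^{\alpha+1}$ are bounded on $(0,1]$. Let $t_m=\|Z_+\|_{\alpha+1}/\sqrt m$. Dominated convergence gives

$$\operatorname{err}_k=\mathbb EF(T_k)\sim\zeta\bigl(\|Z_+\|_\alpha/\sqrt k\bigr)^\alpha,\qquad \mathbb E[Xe_m(X)]=\mathbb EQ(T_m)\sim Q(t_m).$$

Rounding an even panel size down by one leaves these asymptotics unchanged.

By (7), $H$ matches $m$ raters exactly when $\mathbb E[X\mathbf 1\{H\ne G\}]\le\mathbb E[Xe_m(X)]$. For every $t>0$,

$$\mathbf 1\{H\ne G\}\le(1-X/t)_++(X/t)\,\mathbf 1\{H\ne G\}.$$

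Take expectations at $t=t_m$. Uniformly over matching classifiers,

$$\operatorname{err}(H)\le F(t_m)+\frac{\mathbb E[Xe_m(X)]-Q(t_m)}{t_m}=(1+o(1))\,\zeta t_m^\alpha.$$

Since $\zeta t_m^\alpha/\operatorname{err}_{\lfloor\gamma m\rfloor}\to(\gamma/\gamma_\alpha)^{\alpha/2}$, the first claim follows.

For the second, choose $\theta\in(0,1)$ with $\theta^2\gamma>\gamma_\alpha$. Let $H$ be wrong exactly when $X\le\theta t_m$. It matches $m$ raters for large $m$, because $Q(\theta t_m)\sim\theta^{\alpha+1}Q(t_m)$. Its error divided by $\operatorname{err}_{\lfloor\gamma m\rfloor}$ tends to $(\theta^2\gamma/\gamma_\alpha)^{\alpha/2}>1$. ∎

## Appendix B: Proofs for Sections 4 and 5

**Proof of Theorem 4.** Apply Lemma 2(a), then (4), then Lemma 1:

$$e_k(x)\ge\frac{b_k}{b_r}(1-2e_r(x))\,e_m(x)\ge2b_kx(1-x^2)^{(r-1)/2}e_m(x)\ge2b_kx\,e_{m+r-1}(x).$$

This is (6) with $m+r-1$ in place of $m$, so Lemma 2(b) applies. ∎

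**Proof of Theorem 5.** Let $s=2S_H-1$ be the signed margin in favor of the classifier's output.

(a) Put $\nu=K-1$ and $k=2\nu-1$, so that $\operatorname{err}_k=\operatorname{err}_{2K-2}$. Test (3) is equivalent to $\mathbb E[s(1-s)^\nu]\ge0$. This holds when $s\ge0$ almost surely, so the test is complete.

For the guarantee, it suffices to prove

$$\mathbf 1\{H\ne G\}\le2\Pr[V_k\ne G\mid S,G]-2b_k\,s(1-s)^\nu.$$

Write $x=|s|$.

- If $H=G=A$, we need $e_k(x)\ge b_kx(1-x)^\nu$. Bounding $1+u\ge1+x$ in the integral gives $e_k(x)\ge b_k(1+x)^{\nu-1}(1-x)^\nu/\nu$. Moreover $(1+x)^{\nu-1}\ge1+(\nu-1)x\ge\nu x$.
- If $G=A\ne H$, we need $1-2e_k(x)\le2b_kx(1+x)^\nu$, which follows from (4).
- If $H=A\ne G$, we need $2b_kx(1-x)^\nu\le1-2e_k(x)$. This follows from (4) and $(1-x)^\nu\le(1-x^2)^{\nu-1}$.
- If $H=G\ne A$, the left side is zero and the right side is nonnegative.

(b) A complete certificate accepts the instance with constant margin $\varepsilon$ and $H=A\ne G$. There $\operatorname{err}(H)=1$, while $\operatorname{err}_k\to1/2$ as $\varepsilon\to0$. So no factor below two is possible.

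Now let $k\ge2K-1$, and let $H$ always output the first label. The distribution of $(H,Y_1,\dots,Y_K)$ then depends only on the first $K$ moments of $s$. For $0<\eta<1/(2K)$, take the $K+2$ points

$$s_0=-1,\qquad s_1=\tfrac12,\qquad s_{1+j}=1-j\eta\quad(1\le j\le K),$$

with weights $\omega_i=\prod_{j\ne i}(s_i-s_j)^{-1}$. These weights form a divided difference of order $K+1$, so $\sum_i\omega_is_i^d=0$ for $0\le d\le K$.

The positive and negative parts of $\sum_i\omega_i\delta_{s_i}$ therefore have the same mass $\mu$ and the same first $K$ moments. Normalize them and set $G=A$. This gives two competent instances with identical observable distributions.

The weights $\omega_0$ and $\omega_1$ have opposite signs and nonzero limits as $\eta\to0$. All other weights are $O(\eta^{-(K-1)})$. The instance containing $s_1$ has $s>0$ everywhere, so the certificate accepts it. It must then accept the other instance too.

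That other instance is supported on $s_0$ and on points within $K\eta$ of $1$. The panel never errs at $s_0$. By Lemma 1, it errs with probability $O(\eta^K)$ at the remaining points. Hence

$$\operatorname{err}(H)=|\omega_0|/\mu,\qquad\operatorname{err}_k=O(\eta)/\mu,$$

and every finite factor is violated for small $\eta$. ∎

## Appendix C: Proofs for Section 6

Fix a state $p$ and a most likely label $a$, and write $M=M(k,L)\ge1$. Let $N$ be the count vector of $k$ labels and $W=\max_\ell N_\ell$. Let $w_\ell(N)$ be the probability that plurality selects $\ell$ given $N$. Put $\pi(\ell)=\mathbb E\,w_\ell(N)$ and $\varepsilon_j=\Pr[V_j\ne a]$.

We use two known facts. First, the expectation of a Schur-convex function of a multinomial vector is Schur-convex in $p$ (Rinott 1973). The uniform state therefore minimizes $\mathbb EW$, so $\mathbb EW\ge M$.

Second, the Efron–Stein inequality gives $\operatorname{Var}W\le\mathbb E\sum_i(W-W_i)^2$, where $W_i$ is the largest count after deleting vote $i$ (Boucheron et al. 2013, Chapter 3). Each difference is $0$ or $1$, and at most $W$ of them are nonzero. So $\operatorname{Var}W\le\mathbb EW$, and Chebyshev's inequality gives

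$$\Pr[W\le M/2]\le4/M.\tag{9}$$

**Lemma 3 (Sensitivity of plurality).** *For every label $\ell$,*

$$0\le\pi(a)-\pi(\ell)\le\kappa\,(p_a-p_\ell),\qquad\kappa=6k/\sqrt M.$$

**Proof.** Assume $\ell\ne a$, and put $\Delta=p_a-p_\ell$ and $D=N_a-N_\ell$. Whenever $w_a(N)>0$, we have $D\ge0$. For such $N$, exchanging the counts of $a$ and $\ell$ multiplies the probability of the count vector by $(p_\ell/p_a)^D$, with $0^0=1$. Therefore

$$0\le\pi(a)-\pi(\ell)=\mathbb E\bigl[w_a(N)\bigl(1-(p_\ell/p_a)^D\bigr)\bigr]\le\frac\Delta{p_a}\,\mathbb E[w_a(N)D].\tag{10}$$

*Case 1: $kp_a\ge M/8$.* We have $\mathbb ED^2\le k^2\Delta^2+2kp_a$. With $u=\Delta\sqrt{k/p_a}$, (10) gives

$$\pi(a)-\pi(\ell)\le\min\{1,\ u\sqrt{u^2+2}\}\le2u\le2\sqrt8\,k\Delta/\sqrt M\le\kappa\Delta.$$

*Case 2: $kp_a<M/8$.* Let $q=\mathbb E[w_a(N)\mid Y_1=a]$. By exchangeability,

$$\mathbb E[w_a(N)D]\le\mathbb E[w_a(N)N_a]=kp_a\,q.$$

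By (10), it suffices to show $q\le6/\sqrt M$. This is trivial if $M<16$, so assume $M\ge16$.

Overwrite the first vote of an unconditioned sample by $a$. If $a$ is then a mode, the original sample had $W\le N_a+2$. So

$$q\le\Pr[W\le M/2]+\Pr[N_a>M/2-2].$$

The second event implies $N_a-kp_a>M/4$. By Chebyshev's inequality, its probability is at most $(M/8)/(M/4)^2=2/M$. With (9), this gives $q\le6/M\le6/\sqrt M$. ∎

**Lemma 4 (Tripling a panel squares its error).** *If $m\ge3k$, then $\varepsilon_m\le6\varepsilon_k^2$ and*

$$\mathbb E[p_a-p_{V_m}]\le\sqrt{12/m}\;\varepsilon_k.$$

**Proof.** Let $E$ be the event that some $\ell\ne a$ occurs at least as often as $a$ among the $m$ votes. Then $\varepsilon_m\le\Pr[E]$. Take three disjoint blocks of $k$ votes, with independent tie-breaking. Let $J$ be the number of blocks whose plurality is not $a$. The blocks are independent, so $\mathbb E\binom J2=3\varepsilon_k^2$.

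Condition on total counts for which $E$ holds. Each block is then distributed as a uniform $k$-subset of an urn with those counts. Pair each $a$-vote in the urn with a distinct $\ell$-vote. Exchanging partners is a bijection on $k$-subsets.

Under this bijection, the new count of $\ell$ is at least the old count of $a$. The new count of $a$ is at most the old count of $\ell$, and other counts are unchanged. So $\ell$ wins a block at least as often as $a$ does, and $a$ wins with conditional probability at most $1/2$.

The conditional mean of $J$ is thus at least $3/2$. Since $\binom J2\ge J-1$, we obtain $3\varepsilon_k^2\ge\Pr[E]/2$. This proves the first claim.

For the second, let $\hat p$ be the empirical distribution of the $m$ votes. Since $\hat p_{V_m}\ge\hat p_a$,

$$p_a-p_{V_m}\le\sqrt2\,\|\hat p-p\|_2\,\mathbf 1\{V_m\ne a\}.$$

Also $\mathbb E\|\hat p-p\|_2^2\le1/m$. By Cauchy–Schwarz, $\mathbb E[p_a-p_{V_m}]\le\sqrt{2\varepsilon_m/m}\le\sqrt{12/m}\,\varepsilon_k$. ∎

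**Proof of Theorem 6.**

*Upper bound.* Condition on $(S,G,H)$ with $S=p$. If $H\ne G$, then $\pi(G)+\pi(H)\le1$, so Lemma 3 gives

$$2(1-\pi(G))\ge1-\bigl(\pi(G)-\pi(H)\bigr)\ge1-\bigl(\pi(a)-\pi(H)\bigr)\ge1-\kappa(p_a-p_H).$$

In all cases, therefore,

$$\mathbf 1\{H\ne G\}\le2(1-\pi(G))+\kappa(p_a-p_H).$$

Now average over items. If $H$ matches $m$ raters, then $\mathbb E[p_a-p_H]\le\mathbb E[p_a-p_{V_m}]$. By Lemma 4 and $\varepsilon_k\le1-\pi(G)$, the latter is at most $\sqrt{12/m}\,\operatorname{err}_k$. Hence

$$\operatorname{err}(H)\le(2+6\sqrt{12}\,\Lambda)\operatorname{err}_k\le(2+21\Lambda)\operatorname{err}_k.$$

*Lower bound.* Theorem 2(a), applied to two of the labels and with even sizes rounded down, gives $C\ge2$. Put $\beta=\sqrt\Lambda$. We may assume $\beta\ge42$.

We first construct a state in which label 1 is uniquely most likely and

$$\Delta:=p_1-p_2\le2\beta\sqrt M/k,\qquad\varepsilon_k\le11/\beta.\tag{11}$$

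Put $\sigma=\beta M/k$. If $\sigma>1/4$, use two labels with margin $\Delta=\min\{1,\sqrt{\beta/k}\}$. Then $\varepsilon_k=0$ if $\Delta=1$, and otherwise $\varepsilon_k\le1/\beta$ by Chebyshev's inequality. The bound on $\Delta$ follows from $k<4\beta M$.

If $\sigma\le1/4$, then $M\ge k/L$ gives $\sigma\ge\beta/L$ and $L\ge4\beta$. Set $\Delta=\beta\sqrt M/k\le\sigma$, $p_1=\sigma+\Delta$ and $p_2=\sigma$. Spread the remaining mass evenly over the other $L-2$ labels. Each receives at most $2/L\le\sigma$.

The largest count among those other labels has mean at most $M(k,L-2)$, and $M(k,L-2)\le2M$. To see the latter, merge two pairs of $L$ uniform bins. This at most doubles the largest count, and the uniform distribution minimizes its mean over $L-2$ bins.

Markov's and Chebyshev's inequalities now give

$$\Pr\Bigl[\max_{\ell\ge3}N_\ell\ge\tfrac{\beta M}2\Bigr]\le\frac4\beta,\qquad\Pr\Bigl[N_1\le\tfrac{\beta M}2\Bigr]\le\frac4\beta,\qquad\Pr[N_1\le N_2]\le\frac{3\beta M}{\beta^2M}=\frac3\beta.$$

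Outside these three events label 1 wins, which proves (11).

Finally, mix two kinds of item in proportion $1:t$, where $t=10\Delta\sqrt m$. Let the truth be the most likely label.

- The first kind has the state just constructed, and $H=2$. The classifier's agreement trails the panel's by at most $\Delta$.
- The second kind uses two labels with margin $x=1/(2\sqrt m)$, and $H$ is correct. By (4) and (8), the $m$-rater panel errs with probability at least $1/2-1/(2\sqrt\pi)>1/5$. The classifier's agreement therefore leads by at least $1/(10\sqrt m)$.

By the choice of $t$, the classifier matches $m$ raters. By (11), $t/2\le10\beta/\Lambda=10/\beta$. Consequently

$$\frac{\operatorname{err}(H)}{\operatorname{err}_k}\ge\frac1{11/\beta+t/2}\ge\frac\beta{21}.\qquad∎$$

**Proof of Proposition 1.** Condition on $(S,G,H)$, and let $\mathbf u_\ell$ be the unit vector of label $\ell$. Expanding $\|\mathbf u_H+\mathbf u_G-2\pi\|_2^2\ge0$ gives

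$$\mathbf 1\{H\ne G\}\le2(1-\pi(G))+2\bigl(\|\pi\|_2^2-\pi(H)\bigr).$$

The last term has expectation $2(\Pr[V_k=V_k']-\Pr[H=V_k'])\le0$. ∎
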